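\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\DeclareMathOperator{\tr}{tr}
\renewcommand{\labelenumi}{(\roman{enumi})}
\begin{document}

\title{On a game on graphs with entangled players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In Conway's paradox, two players wear consecutive numbers on their foreheads and work them out by listening to each other's silence. G\"unther and Musta\c{t}\u{a} put the players on an edge of a finite connected graph and showed that success can be guaranteed only on trees. We ask what changes if the players share an entangled state and accept an arbitrarily small probability of error. The dimension of the state and the waiting time are finite, but may be as large as the players wish. They can then find their position exactly when the graph has at most one cycle. On an oriented graph, they can tell the direction of their edge exactly when every strong component containing a cycle has period at least three. More generally, we give a polynomial-time criterion for all finite two-player games of this kind in which each player has a single right answer on each edge. The main step determines, for any number of players, which orders of speaking can be achieved with arbitrarily small error.
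\end{abstract}

\section{Introduction}

\subsection{The original game}

Two players $A$ and $B$ are given consecutive positive integers, and each sees only the number of the other. At every tick of a clock, a player may announce their own number or keep quiet. A player who sees $1$ speaks at once. A player who sees $2$ and has heard nothing speaks at the second tick, and in this way every pair is eventually found. The puzzle goes back to \cite{CP77} and was analysed in \cite{BGS80}.

G\"unther and Musta\c{t}\u{a} \cite{GM13} replace the two numbers by the ends of an edge in a finite connected graph. They prove that the players can succeed on every edge if and only if the graph is a tree, even if they may agree on a strategy beforehand, and that every successful strategy amounts to cutting off leaves. The trouble with a cycle is that one of its vertices must trigger the earliest announcement. The player who sees that vertex has two possible positions and has heard nothing to distinguish them.

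This argument compares the times attached to all vertices of the cycle, although only two of them are used in any one play. If the players obtain their times by measuring an entangled state, the times need not have a joint distribution, and there need not be an earliest vertex. So we ask: \emph{on which graphs can entangled players succeed?}

If they must be certain, entanglement changes nothing. If they only have to make the probability of error arbitrarily small, new graphs become possible. Suppose, for instance, that the players wear two different symbols out of rock, paper and scissors. Classical players name their symbol with probability at most $5/6$ when the symbols are drawn uniformly. Entangled players can get as close to $1$ as they like.

\subsection{Background}

Cyclic comparisons of measurement outcomes are familiar from Bell inequalities. Zohren and Gill \cite{ZG08} rewrote the inequality of Collins, Gisin, Linden, Massar and Popescu \cite{CGLMP02} as the statement that four numbers cannot increase around a cycle. Zohren, Reska, Gill and Westra \cite{ZRGW10} proved that quantum outcomes can do so with probability tending to $1$ as the number of outcomes grows. Longer even cycles correspond to the chained inequalities of Barrett, Kent and Pironio \cite{BKP06}. For these, Tavakoli, Zohren and Paw{\l}owski \cite{TZP15} proposed explicit states and gave numerical evidence of the same behaviour at every fixed length. Our strategy on a cycle uses their measurements and a close variant of their states.

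All of this work concerns a single cycle. We treat an arbitrary finite system of comparisons and find an arithmetic obstruction: cycles that can be handled separately may become impossible when they share a vertex. This obstruction does not follow from the no-signalling principle, and as far as we know it has not been observed before. Its proof compares the determinants of a triangular matrix and a nearby Hermitian one, an idea familiar from the theory of Volterra operators \cite{GK70}. A second obstruction, involving three players, is a simple form of the monogamy of correlations \cite{T09}.

Entanglement has also been studied in hat games with one time step, where a player may guess or pass. Baziotis, Park and Youn \cite{BPY26} show that the optimal winning probability for two players and two colours is $(15+\sqrt{33})/36$. In our games the number of time steps is not bounded in advance.

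\subsection{Organization of the paper}

Section~\ref{sec:first} leaves the answers aside and asks only who speaks first. We prescribe this by a finite directed graph. Theorem~\ref{thm:schedule} says that entangled players can obey the prescription with arbitrarily small error if and only if every strong component containing a cycle involves just two players and has period at least four.

In Section~\ref{sec:puzzle}, two players on an edge are asked any question with a single right answer. Theorem~\ref{thm:main} shows that one new operation, \emph{cutting off rings}, has to be added to cutting off leaves, and that these two operations solve every game that can be solved. We also show that the new operation requires a positive error and states that are not maximally entangled.

In the original puzzle, knowing one's number is the same as knowing who has the larger number. On general graphs these are different questions. Section~\ref{sec:simple} treats the first, and gives the optimal winning probability on every graph. Section~\ref{sec:directed} treats the second. Open questions are collected in Section~\ref{sec:future}.

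\section{Who is first?}\label{sec:first}

Throughout the paper, graphs are finite. The players share a unit vector $\psi$ in a tensor product of finite-dimensional Hilbert spaces, one for each player. They make projective measurements with finitely many outcomes on their own spaces. By purification and Naimark dilation, this also covers mixed states, shared randomness and general measurements.

\begin{definition}
A \emph{schedule} is a directed graph in which each node is owned by a player and each arc joins nodes with different owners. A \emph{timing} consists of a state $\psi$ and, for each node $x$, a measurement by its owner with a real outcome $t_x$. Its \emph{error} is the maximum of $\Pr(t_x\ge t_y)$ over all arcs $x\to y$. A schedule is \emph{feasible} if it has timings with arbitrarily small error.
\end{definition}

Only the order of the finitely many outcomes matters, so they can always be relabelled as positive integers.

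A strong component is \emph{nontrivial} if it has more than one node. Its \emph{period} $\ell$ is then the greatest common divisor of the lengths of its closed directed walks. We use two standard facts. The nodes of the component split into classes indexed by $\mathbb Z/\ell$, such that each arc leads from one class to the next. Moreover, each node lies on closed walks of all sufficiently large lengths divisible by $\ell$. A component owned by two players is bipartite, so its period is even.

\subsection{Strategy on a cycle}

For $\ell=4$, the following lemma is essentially the theorem of \cite{ZRGW10}. For larger $\ell$, it is the behaviour predicted in \cite{TZP15}. We give one proof for all cases.

\begin{lemma}\label{lem:cycle}
A directed cycle of even length $\ell\ge4$ whose nodes are owned alternately by $A$ and $B$ is feasible.
\end{lemma}

\begin{proof}
Let $\gamma=2/\ell$, and let $d$ be a large integer. For $0\le j<d$, put
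\[
\theta_j=\frac{2\pi(j+1/2)}{d},\qquad z_j=e^{i\theta_j},\qquad \lambda_j=|1-z_j|^{-\gamma}.
\]
Let $\psi\in\mathbb C^d\otimes\mathbb C^d$ be proportional to $\sum_j\lambda_j\,e_j\otimes e_j$. For real $\tau$, let $f_\tau=d^{-1/2}\sum_j e^{i\theta_j\tau}e_j$. Number the nodes $0,\dots,\ell-1$ along the cycle. The outcomes at node $x$ are the numbers $\tau\in x/\ell+\{0,\dots,d-1\}$. The corresponding vectors $f_\tau$ form an orthonormal basis. Player $A$ measures in this basis at even nodes, and $B$ measures in its complex conjugate at odd nodes.

Fix an arc, and let $\sigma$ and $\tau$ be the outcomes at its tail and head. Define $m\in\{0,\dots,d-1\}$ by $\tau-\sigma\equiv m+1/\ell \pmod d$. Since the $\lambda_j$ are real and $z_j^d=-1$, the probability of $(\sigma,\tau)$ is proportional to
\[
\Big|\sum_j\lambda_je^{-i\theta_j(m+1/\ell)}\Big|^2,
\]
whichever player owns the tail. In particular, $\sigma$ is uniform and independent of $m$. The arc is violated only if $\sigma+m+1/\ell\ge d$. Given $m$, this has probability at most $(m+1)/d$.

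We have $1-z_j=|1-z_j|\,e^{i(\theta_j-\pi)/2}$, and hence $\lambda_je^{-i\theta_j/\ell}=e^{-i\pi/\ell}(1-z_j)^{-\gamma}$. Write $(1-z)^{-\gamma}=\sum_{n\ge0}h_nz^n$. The coefficients $h_n$ are positive, decreasing and of order $(n+1)^{\gamma-1}$, so the expansion is valid at each $z_j$. The probability of $m$ is therefore proportional to $b_m^2$, where
\[
b_m=\frac1d\sum_j(1-z_j)^{-\gamma}z_j^{-m}=h_m-h_{m+d}+h_{m+2d}-\cdots .
\]
As $0\le h_m-h_{m+d}\le b_m\le h_m$, the error is at most
\[
\frac{\sum_{m<d}(m+1)h_m^2}{d\sum_{m<d}b_m^2}=\frac{O(d^{2\gamma-1})}{\sum_{m<d}b_m^2}.
\]
If $\ell\ge6$, this tends to $0$ because $2\gamma<1$ and $b_0\ge h_0-h_1=1-\gamma$. If $\ell=4$, the numerator on the right is bounded. In that case $h_m^2$ is of order $1/(m+1)$, and so
\[
\Big(\sum_{m<d}b_m^2\Big)^{1/2}\ge\Big(\sum_{m<d}h_m^2\Big)^{1/2}-\Big(\sum_{d\le m<2d}h_m^2\Big)^{1/2}\longrightarrow\infty.\qedhere
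\]
\end{proof}

\subsection{Period two}

We will show that a closed walk of length $2j$ forces the $j$th power of the reduced state to be nearly strictly triangular. If the period is two, this holds for all large $j$ simultaneously. The following polynomial combines these powers into a contradiction.

\begin{lemma}\label{lem:poly}
For every $k\ge2$ there are a real polynomial $p(\lambda)=1+\sum_{j\ge k}c_j\lambda^j$ and a number $\delta\in(0,1)$ such that
\[
\int_0^\infty\log\max\{|p(\lambda)|,\delta\}\,\frac{d\lambda}{\lambda^2}<0 .
\]
The integral converges absolutely.
\end{lemma}

\begin{proof}
Let $M=4^{k+1}$. The Taylor coefficients of $(1-\lambda/M)^{-M}$ at $0$ are
\[
\frac{M(M+1)\cdots(M+j-1)}{j!\,M^j}\in(0,1].
\]
Let $q$ be its Taylor polynomial of degree $k-1$, so that $1\le q(\lambda)\le(1+\lambda)^k$ for $\lambda\ge0$. Then $p(\lambda)=(1-\lambda/M)^Mq(\lambda)$ has the required form. Since $k\ge2$, the function $\lambda^{-2}\log|p(\lambda)|$ is integrable on $(0,\infty)$. Moreover,
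\[
\log|p(\lambda)|\le
\begin{cases}
0,&0\le\lambda\le1,\\
-\lambda+k\log(1+\lambda),&1<\lambda<M,\\
M\log(\lambda/M)+k\log(1+\lambda),&\lambda>M.
\end{cases}
\]
Integrating these bounds gives
\[
\int_0^\infty\log|p(\lambda)|\,\frac{d\lambda}{\lambda^2}\le-\log M+1+k\log4=1-\log4<0 .
\]
For $\delta<1$ we have $\big|\log\max\{|p|,\delta\}\big|\le\big|\log|p|\big|$. By dominated convergence, every sufficiently small $\delta$ works.
\end{proof}

We write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of a square matrix $X$, and $\|X\|_2$ for its Hilbert--Schmidt norm. We need two classical inequalities; see \cite{B97}. Rotfel'd's inequality states that
\begin{equation}\label{eq:rot}
\sum_if(s_i(X+Y))\le\sum_if(s_i(X))+\sum_if(s_i(Y))
\end{equation}
for every concave nondecreasing $f$ on $[0,\infty)$ with $f(0)=0$. Horn's inequality for the singular values of a product, followed by H\"older's inequality, gives
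\begin{equation}\label{eq:horn}
\sum_is_i(X_1\cdots X_{2j})^{1/j}\le\sum_i\prod_{m=1}^{2j}s_i(X_m)^{1/j}\le\prod_{m=1}^{2j}\|X_m\|_2^{1/j}.
\end{equation}

\begin{lemma}\label{lem:det}
Consider a timing of a two-player schedule with error at most $\varepsilon$. Let $\rho_i$ be the squared Schmidt coefficients of its state. Let $x$ be a node, and let $J$ be a finite set of positive integers such that $x$ lies on a closed walk of length $2j$ for every $j\in J$. Then there are matrices $F_j$, $j\in J$, with
\begin{equation}\label{eq:small}
\sum_is_i(F_j)^{1/j}\le2j\,\varepsilon^{1/(2j)}
\end{equation}
such that, for every real polynomial $p(\lambda)=1+\sum_{j\in J}c_j\lambda^j$ and all $r,\delta>0$,
\begin{equation}\label{eq:det}
0\le\sum_i\log\max\{|p(r\rho_i)|,\delta\}+\sum_{j\in J}\sum_i\log\Big(1+\frac{|c_j|\,r^js_i(F_j)}{\delta}\Big).
\end{equation}
\end{lemma}

\begin{proof}
After enlarging one of the two spaces, we may write $\psi=\sum_i\sqrt{\rho_i}\,e_i\otimes e_i$ in $\mathbb C^n\otimes\mathbb C^n$. Let $D$ be the diagonal matrix with entries $\sqrt{\rho_i}$, so that $\|D\|_2=1$. For orthogonal projections $P$ and $Q$,
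\[
\|(P\otimes Q)\psi\|=\|PDQ^{\mathsf T}\|_2=\|Q^{\mathsf T}DP\|_2 .
\]
Let $P_y(t)$ be the projection for the outcome $t$ at node $y$, transposed if $B$ owns $y$. Then every arc $y\to z$ satisfies $\Pr(t_y=s,\,t_z=t)=\|P_y(s)DP_z(t)\|_2^2$. The blocks $P_y(s)DP_z(t)$ are orthogonal in the Hilbert--Schmidt inner product and sum to $D$. Hence the matrix
\[
D_{yz}=\sum_{s<t}P_y(s)DP_z(t)
\]
satisfies $\|D_{yz}\|_2\le1$ and $\|D-D_{yz}\|_2\le\sqrt\varepsilon$.

For each $j\in J$, choose a closed walk $x=x_0\to x_1\to\dots\to x_{2j}=x$ and put
\[
N_j=D_{x_0x_1}D_{x_1x_2}\cdots D_{x_{2j-1}x_{2j}},\qquad F_j=N_j-D^{2j}.
\]
Replacing the factors of $N_j$ by $D$ one at a time writes $F_j$ as a sum of $2j$ products of $2j$ matrices. In each product, one factor has Hilbert--Schmidt norm at most $\sqrt\varepsilon$ and the others have norm at most $1$. So \eqref{eq:small} follows from \eqref{eq:horn} and from \eqref{eq:rot} with $f(s)=s^{1/j}$.

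Projections for different outcomes at one node are orthogonal, and therefore
\[
N_j=\sum_{t_0<t_1<\dots<t_{2j}}P_x(t_0)\,D\,P_{x_1}(t_1)\,D\cdots D\,P_x(t_{2j}).
\]
Thus all $N_j$ are strictly block upper triangular with respect to the same decomposition, the one given by the measurement at $x$. With $F=\sum_jc_jr^jF_j$, we obtain
\[
\det\big(p(rD^2)+F\big)=\det\Big(I+\sum_jc_jr^jN_j\Big)=1 .
\]
Let $Z$ be the diagonal matrix with entries $\max\{|p(r\rho_i)|,\delta\}$. The operator norms of $Z^{-1}p(rD^2)$ and $Z^{-1}$ are at most $1$ and $1/\delta$, respectively. Hence the $i$th singular value of $Z^{-1}(p(rD^2)+F)$ is at most $1+s_i(F)/\delta$. It follows that
\[
1\le\det Z\cdot\prod_i\big(1+s_i(F)/\delta\big).
\]
Taking logarithms and applying \eqref{eq:rot} with $f(s)=\log(1+s/\delta)$ proves \eqref{eq:det}.
\end{proof}

The numbers $\rho_i$ may be spread over many orders of magnitude, so we do not try to choose a good scale $r$. We integrate over all scales, with a weight under which the contribution of the state depends only on $\sum_i\rho_i=1$.

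\begin{proposition}\label{prop:two}
For every $k\ge2$ there is $\varepsilon_k>0$ with the following property. If a node of a two-player schedule lies on closed walks of all even lengths at least $2k$, then every timing has error at least $\varepsilon_k$. In particular, a two-player schedule with a strong component of period two is not feasible.
\end{proposition}

\begin{proof}
Take $p$ and $\delta$ from Lemma~\ref{lem:poly}, and denote the value of the integral there by $-\eta<0$. Given a timing with error $\varepsilon$, apply Lemma~\ref{lem:det} with $J=\{k,\dots,\deg p\}$, and integrate \eqref{eq:det} over $r\in(0,\infty)$ against $dr/r^2$.

By the substitution $\lambda=r\rho_i$, the $i$th term of the first sum contributes $-\eta\rho_i$. This is also true if $\rho_i=0$. So the first sum contributes $-\eta$. For $j\ge2$ and $b\ge0$ we have
\[
\int_0^\infty\log(1+br^j)\,\frac{dr}{r^2}=\kappa_j\,b^{1/j},\qquad\text{where }\ \kappa_j=\int_0^\infty\log(1+r^j)\,\frac{dr}{r^2}<\infty .
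\]
Together with \eqref{eq:small}, this gives
\[
\eta\le\sum_{j\in J}2j\,\kappa_j\,(|c_j|/\delta)^{1/j}\,\varepsilon^{1/(2j)} .
\]
Apart from $\varepsilon$, everything here depends only on $k$, and the right side tends to $0$ with $\varepsilon$.
\end{proof}

\subsection{Any number of players}

\begin{lemma}\label{lem:three}
In a feasible schedule, no closed walk visits nodes of three different players.
\end{lemma}

\begin{proof}
Fix a sequence of timings whose errors tend to $0$. Write $x\prec y$ if $x$ and $y$ have different owners and $\Pr(t_x<t_y)\to1$. Every arc has this property, and $x\prec y\prec x$ is impossible. If $x\prec y\prec z$ and the three owners are distinct, then $t_x,t_y,t_z$ have a joint distribution, and so $x\prec z$.

Suppose that some closed $\prec$-walk involves at least three players, and take a shortest one. Its owners do not just alternate, so it has consecutive nodes $x\prec y\prec z$ with distinct owners. Skipping this visit to $y$ gives a shorter closed $\prec$-walk. By minimality, that walk alternates between the owners of $x$ and $z$. It cannot have length two, so it visits each of these players at least twice.

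Let $w$ be the node following $z$. It has the same owner as $x$, and hence $y\prec w$. We may therefore skip the visit to $z$ in the original walk and keep $y$. The result is shorter and still involves three players, a contradiction.
\end{proof}

\begin{theorem}\label{thm:schedule}
A schedule with any number of players is feasible if and only if each of its nontrivial strong components is owned by exactly two players and has period at least four.
\end{theorem}

\begin{proof}
$\Rightarrow$: A nontrivial strong component has a closed walk through all its nodes, so it has two owners by Lemma~\ref{lem:three}. Give the spaces of all other players to one of these two. This makes the component a feasible two-player schedule. Its period is even, and it is not two by Proposition~\ref{prop:two}.

$\Leftarrow$: Consider a nontrivial component of period $\ell$. Its $\ell$ classes belong alternately to its two owners. Take a timing of the cycle of length $\ell$ from Lemma~\ref{lem:cycle}, and give each node the measurement of its class. A trivial component receives a constant time. Now take the tensor product of the states of all components. Shift their times into disjoint intervals, ordered so that every arc between different components leads to a later interval.
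\end{proof}

\section{Two-player game with an arbitrary question}\label{sec:puzzle}

\begin{definition}
A \emph{puzzle} is a simple bipartite graph $G=(V,E)$ with classes $V_A$ and $V_B$ and no isolated vertices, together with an answer $R(v,u)$ for each ordered pair of adjacent vertices. A \emph{subpuzzle} is formed by a subset of the edges, with the same answers.
\end{definition}

The players are placed on the ends of an edge, with $A$ in $V_A$, and each sees the vertex of the other. We call the player who sees $v$ the \emph{observer} of $v$. If that player stands on $u$, their right answer is $R(v,u)$. In each time step, a player may give an answer or stay silent. The players \emph{win} if someone speaks before a deadline, which they may choose freely in advance, and all answers given in the first non-silent step are right.

Until that step, a player hears only silence. They can therefore make at the outset all the measurements they would make during continued silence. So a \emph{strategy} consists of a shared state and, for each vertex $v$, a measurement by its observer. The outcome is a \emph{plan} $(t_v,a_v)$ to give the answer $a_v$ at time $t_v$. Plans of never speaking are unnecessary, since extending the deadline and guessing in the additional step cannot turn a win into a loss. For the same reason, we may replace any answer that is wrong on all edges at $v$ by one of the form $R(v,u)$.

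The \emph{error} of a strategy is the largest probability of losing on an edge. A puzzle is \emph{solvable} if it has strategies with arbitrarily small error. Classical players gain nothing from this tolerance: if a random mixture of deterministic strategies has error below $1/|E|$, one of them wins on every edge.

\begin{remark}
It suffices to consider the first announcement, by the device of \cite[Proposition~2.5]{GM13}. Number the vertices $0,\dots,|V|-1$, and replace the integer time $t_v$ by $|V|\,t_v+v$. Every win remains a win, and the listener can read their own position off the clock. They then know the edge and can give their answer as well.
\end{remark}

\subsection{Strategy}

A plan that is wrong on some edge must be forestalled there by the other player. We record these requirements in a schedule.

\begin{definition}
The \emph{waiting graph} $W(G)$ has as nodes all pairs $(v,a)$ such that $a=R(v,u)$ for some neighbour $u$ of $v$. The node $(v,a)$ is owned by the observer of $v$. For every neighbour $u$ of $v$ with $R(v,u)\ne a$, there is an arc
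\[
(u,R(u,v))\longrightarrow(v,a).
\]
Let $K$ be a strong component of $W(G)$ that no arc enters from outside. It is a \emph{leaf} if it consists of one node. It is a \emph{ring} if it is nontrivial, has period at least four, and contains no two nodes with the same vertex $v$. To \emph{cut off} $K$ is to delete from $G$ all vertices occurring in $K$, and then all isolated vertices.
\end{definition}

Thus a leaf corresponds to a vertex whose observer knows the answer immediately. After each cut, the waiting graph is formed anew from the remaining puzzle.

\begin{theorem}\label{thm:main}
For a puzzle $G$, the following are equivalent:
\begin{enumerate}
\item $G$ is solvable by entangled players.
\item Every nonempty subpuzzle of $G$ has a leaf or a ring.
\item $G$ can be emptied by successively cutting off leaves and rings.
\end{enumerate}
The cuts may be chosen arbitrarily. In particular, solvability can be decided in polynomial time.
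\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Subpuzzles of a solvable puzzle are solvable, so it suffices to find a leaf or a ring when $G$ itself is nonempty. Take a sequence of strategies with errors $\varepsilon\to0$. We suppress its index from the notation. For a node $x=(v,a)$, let $Q_x$ be the projection onto the event $a_v=a$. After passing to a subsequence, all limits $\mu(x)=\lim\|Q_x\psi\|^2$ exist.

Consider an arc from $y=(u,b)$ to $x=(v,a)$. If $a_v=a$ and the players win on the edge $uv$, then $t_u<t_v$ and $a_u=b$. Writing $L_{yx}$ for the projection onto the event $t_u\ge t_v$, we get
\begin{equation}\label{eq:arc}
\|(I-Q_y)Q_x\psi\|^2\le\varepsilon,\qquad\|L_{yx}Q_x\psi\|^2\le\varepsilon .
\end{equation}
As $Q_x$ and $Q_y$ commute, the first inequality implies $\mu(y)\ge\mu(x)$.

Since $\sum_a\mu(v,a)=1$ for each $v$, some node has positive $\mu$. It can be reached from a strong component $K$ that no arc enters. By the monotonicity just proved, $\mu$ has a constant value $\mu_0>0$ on $K$. If $K$ is trivial, it is a leaf. Assume it is not. For every arc $y\to x$ in $K$,
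\[
\|Q_y\psi-Q_x\psi\|^2=\|Q_y\psi\|^2-\|Q_x\psi\|^2+2\|(I-Q_y)Q_x\psi\|^2\longrightarrow0 .
\]
Since $K$ is connected, $\|Q_y\psi-Q_x\psi\|\to0$ holds for all $x,y\in K$. Two different nodes with the same vertex would give orthogonal vectors, whose squared distance tends to $2\mu_0$. So $K$ contains no such pair.

Fix $x_0\in K$ and let $\varphi=Q_{x_0}\psi/\|Q_{x_0}\psi\|$. By the second inequality in \eqref{eq:arc} and the convergence above, $\|L_{yx}\varphi\|\to0$ for every arc of $K$. Hence the states $\varphi$, with the measurement of $t_v$ at the node $(v,a)$, are timings of $K$ with errors tending to $0$. By Theorem~\ref{thm:schedule}, the period of $K$ is at least four, so $K$ is a ring.

(ii)$\Rightarrow$(iii): Each cut removes at least one edge. By (ii), another cut is available as long as an edge remains, whichever cuts were made before.

(iii)$\Rightarrow$(i): Let $K_1,\dots,K_n$ be the components cut off, in this order. Each is a feasible schedule by Theorem~\ref{thm:schedule}. Choose timings with error at most $\varepsilon$, take the tensor product of their states, and shift their times into successive disjoint intervals. A vertex $v$ occurs in at most one node $(v,a)$ of these components. If it does occur, its observer plans to answer $a$ at the time of that node. Otherwise, the observer plans an arbitrary answer after all the intervals.

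Consider an edge $uv$ removed by the $i$th cut. Neither end occurs in an earlier component, and at least one occurs in $K_i$. So the first announcement falls in the $i$th interval. Suppose that $(v,a)\in K_i$ and $a\ne R(v,u)$. The waiting graph at this stage has an arc from $(u,R(u,v))$ to $(v,a)$. This arc lies in $K_i$, because no arc enters $K_i$. Thus the observer of $u$ gives the right answer strictly earlier, except with probability $\varepsilon$. The same holds with $u$ and $v$ exchanged, so the error is at most $\varepsilon$.

Finally, there are at most $|E|$ cuts, each waiting graph has at most $2|E|$ nodes, and strong components and their periods can be computed in polynomial time.
\end{proof}

\subsection{What do the players need?}

The strategy of Lemma~\ref{lem:cycle} sometimes fails, and its state has unequal Schmidt coefficients. Neither feature can be avoided.

\begin{proposition}\label{prop:classical}
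For a puzzle $G$, the following are equivalent:
\begin{enumerate}
\item $G$ can be emptied by cutting off leaves alone.
\item A deterministic classical strategy wins on every edge.
\item An entangled strategy has error zero.
\item Arbitrarily small error can be achieved with maximally entangled states, allowing any finite dimension and general measurements.
\end{enumerate}
\end{proposition}

\begin{proof}
The strategy constructed above is deterministic if only leaves are cut off. So (i) implies (ii), which implies (iii) and (iv). The last two properties pass to subpuzzles. It remains to show that either of them gives a leaf when $G$ is nonempty.

Assume (iii). Among all plans that have positive probability at some vertex, take one with the earliest time, say $(t,a)$ at $v$. It is never forestalled, so $a$ is right on every edge at $v$. Thus $(v,a)$ is a leaf.

Assume (iv), and construct $K$ as in the proof of Theorem~\ref{thm:main}. Suppose that $K$ is nontrivial, and fix a closed walk in it, of length $2j$. The state $\psi$ has $n$ nonzero Schmidt coefficients, all equal to $n^{-1/2}$, where $n$ may vary along the sequence. Naimark dilation does not change them. A local projection increases neither the Schmidt rank nor the largest Schmidt coefficient. So, far enough along the sequence, $\varphi$ has at most $n$ nonzero squared coefficients $\rho_i$, each at most $C/n$, where $C=2/\mu_0$.

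Let $\varepsilon'\to0$ be the error of the timing of $K$ given by $\varphi$. Apply Lemma~\ref{lem:det} with $p(\lambda)=1-\lambda^j$, $\delta=1/2$ and $r=n/(2C)$. Since $r\rho_i\le1/2$, the first sum in \eqref{eq:det} is at most $-\sum_i(r\rho_i)^j$. By convexity, this is at most $-n(2C)^{-j}$. In the second sum, we use $\log(1+s)\le js^{1/j}$ and \eqref{eq:small}. We obtain
\[
n(2C)^{-j}\le 2j^2\,2^{1/j}\,\frac{n}{2C}\,(\varepsilon')^{1/(2j)} .
\]
The factor $n$ cancels, and this contradicts $\varepsilon'\to0$. Hence $K$ is a leaf.
\end{proof}

\section{Two-player game on simple graphs}\label{sec:simple}

We return to the game of \cite{GM13}, in which the players must name their own position. This is the puzzle with $R(v,u)=u$. Here we can also determine how well the players do when the puzzle is not solvable.

A \emph{pseudoforest} is a graph in which every connected component has at most one cycle. Equivalently, one can assign to each edge one of its ends so that no vertex is used twice.

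\begin{proposition}\label{prop:value}
Let the players be placed on a random edge of a bipartite graph, drawn from a distribution $\pi$, and asked for their position. The supremum of the winning probabilities of entangled players is the largest $\pi$-weight of a pseudoforest in the graph. For classical players, it is the largest $\pi$-weight of a forest.
\end{proposition}

\begin{proof}
We first check that pseudoforests are solvable. If a nonempty subpuzzle has a vertex of degree one, it has a leaf. Otherwise, it is a disjoint union of cycles. Let $v_0,\dots,v_{\ell-1}$ be one of them, so that $\ell\ge4$ is even. The only arc into the node $(v_i,v_{i+1})$ comes from $(v_{i-1},v_i)$. These $\ell$ nodes form a ring, and Theorem~\ref{thm:main} applies. By playing such a strategy on a pseudoforest of largest weight, the players approach the stated value.

Conversely, take any strategy, and let $w_e$ be its probability of winning on the edge $e$. For $e=uv$, let $m(v,e)=\Pr(a_v=u)$. Then $\sum_{e\ni v}m(v,e)\le1$ for every $v$. Winning requires at least one right plan, so $w_e\le m(u,e)+m(v,e)$. Decrease these numbers until equality holds for each edge. As $w_e\le1$, they now form a fractional matching in the bipartite incidence graph of vertices and edges. Such a fractional matching is a convex combination of matchings, and the edges covered by each matching form a pseudoforest. This bounds $\sum_e\pi(e)w_e$ as required.

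The classical statement follows from the argument of \cite{GM13}. Forests can be emptied by cutting off leaves. A deterministic strategy cannot win on all edges of a cycle, because the plan with the earliest time on the cycle would have to be right on two of them. Randomness does not increase the optimal average.
\end{proof}

\begin{theorem}\label{thm:position}
Let $G=(V,E)$ be a connected simple graph with at least one edge. Entangled players can find their position with arbitrarily small error, for every placement on an edge, if and only if $G$ has at most one cycle. If $G$ is not a tree and the placement is uniformly random, the supremum of their winning probabilities is $|V|/|E|$.
\end{theorem}

\begin{proof}
The placements are the edges of the bipartite double cover $\widetilde G$. It has vertices $v_A,v_B$ for $v\in V$, and edges $u_Av_B$ and $v_Au_B$ for $uv\in E$. An injective assignment of ends to edges lifts to $\widetilde G$, so pseudoforests lift to pseudoforests. In particular, the game is solvable if $G$ has at most one cycle.

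If $G$ is not a tree, a spanning tree with one further edge lifts to a pseudoforest with $2|V|$ edges. No pseudoforest in $\widetilde G$ has more. Proposition~\ref{prop:value} gives the value $|V|/|E|$, which is less than $1$ if $G$ has more than one cycle.
\end{proof}

\begin{example}
For the triangle, $\widetilde G$ is a cycle of length six. This gives the values $5/6$ and $1$ for rock, paper and scissors mentioned in the introduction.
\end{example}

\section{Two-player game on directed graphs}\label{sec:directed}

In the directed game of \cite{GM13}, the players are told the direction of their edge and must find their position. The placements again form a bipartite graph, so Proposition~\ref{prop:value} covers that game. We now let the direction itself be the question.

Let $G$ be an oriented graph, that is, a directed graph without loops, parallel arcs or opposite arcs. The players are placed on the ends of an arc in either order. The observer of $v$ must answer ``out'' if the arc leaves $v$, and ``in'' if it enters $v$. On a directed path, this is Conway's puzzle with an upper bound on the numbers.

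\begin{theorem}\label{thm:direction}
Entangled players can tell the direction of their arc with arbitrarily small error, for every placement, if and only if every nontrivial strong component of $G$ has period at least three. Classical players can do so if and only if $G$ has no directed cycle.
\end{theorem}

\begin{proof}
Orient the double cover $\widetilde G$ as $G$ is oriented, and let each vertex be owned by its observer. Closed directed walks through $v_A$, or through $v_B$, correspond to closed directed walks of even length through $v$. So these two vertices lie in nontrivial strong components if and only if $v$ does. If the component of $v$ has period $q$, theirs have period $\operatorname{lcm}(2,q)$. This is at least four exactly when $q\ge3$.

Suppose that all periods in $G$ are at least three. Then $\widetilde G$ is a feasible schedule by Theorem~\ref{thm:schedule}. Let the observer of each vertex answer ``out'' at the time of that vertex. With probability close to $1$, the observer of the tail speaks first, and this answer is right. If $G$ has no directed cycle, the times can be chosen deterministically.

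For the converse, let $H$ be a nontrivial strong component of $\widetilde G$, regarded as a subpuzzle. Both answers occur at each of its vertices. An arc $u\to v$ of $H$ produces exactly two arcs of $W(H)$, namely
\[
(u,\text{out})\to(v,\text{out})\qquad\text{and}\qquad(v,\text{in})\to(u,\text{in}).
\]
Thus $W(H)$ is the disjoint union of a copy of $H$ and a reversed copy. It has no leaf, so classical players fail by Proposition~\ref{prop:classical}. If $H$ has period two, it has no ring either, so entangled players fail by Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
Let $G$ consist of two directed cycles of lengths $m,n\ge3$ with one common vertex. Entangled players can handle each cycle alone. They can handle $G$ if and only if $\gcd(m,n)\ge3$. So the error can be made arbitrarily small for the lengths $3$ and $6$. For the lengths $1000$ and $1002$, it stays above a positive constant, however large the state is and however long the players wait.
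\end{example}

\begin{remark}
The condition on periods does not follow from the no-signalling principle. Consider a device which, on an arc $u\to v$, draws $t_u$ uniformly from $\{0,\dots,T-1\}$ and sets $t_v=t_u+1 \bmod T$. On other pairs of inputs, it draws two independent uniform times. Each player's time is uniform whatever the other player sees, so the device transmits no information. Players who use it and answer ``out'' have error $1/T$ on every oriented graph.
\end{remark}

\section{Further directions}\label{sec:future}

Theorem~\ref{thm:schedule} holds for any number of players, but Theorem~\ref{thm:main} is proved only for two. With three players, a wrong plan may be forestalled by either of the other two, and the choice may depend on their measurements. A strategy then need not follow a single schedule. We do not know which instances of the multiplayer game proposed in \cite{GM13} are solvable with entanglement. A similar difficulty appears for two players if several answers are accepted on the same edge.

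The constant $\varepsilon_k$ that we obtain in Proposition~\ref{prop:two} is very small, and we have not determined its true order. Our proof also uses finite-dimensional states. It would be interesting to know whether period two remains an obstruction when the players' measurements are only required to commute.

\begin{thebibliography}{99}

\bibitem{BKP06} J.~Barrett, A.~Kent and S.~Pironio. Maximally nonlocal and monogamous quantum correlations. \emph{Phys. Rev. Lett.} 97:170409, 2006.

\bibitem{BPY26} G.~Baziotis, S.-J.~Park and S.-G.~Youn. An optimal quantum strategy for the 2-hat game. arXiv:2611.11759, 2026.

\bibitem{B97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{CGLMP02} D.~Collins, N.~Gisin, N.~Linden, S.~Massar and S.~Popescu. Bell inequalities for arbitrarily high-dimensional systems. \emph{Phys. Rev. Lett.} 88:040404, 2002.

\bibitem{CP77} J.~H.~Conway, M.~S.~Paterson and U.~S.~S.~R.~Moscow. A headache-causing problem. In \emph{Een pak met een korte broek}, Amsterdam, 1977.

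\bibitem{BGS80} P.~van Emde Boas, J.~Groenendijk and M.~Stokhof. The Conway paradox: its solution in an epistemic framework. In \emph{Proceedings of the Third Amsterdam Montague Symposium}, 1980.

\bibitem{GK70} I.~C.~Gohberg and M.~G.~Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.

\bibitem{GM13} F.~G\"unther and I.~Musta\c{t}\u{a}. On a game on graphs. arXiv:1302.5711, 2013.

\bibitem{TZP15} A.~Tavakoli, S.~Zohren and M.~Paw{\l}owski. Maximal non-classicality in multi-setting Bell inequalities. arXiv:1506.04331, 2015.

\bibitem{T09} B.~Toner. Monogamy of non-local quantum correlations. \emph{Proc. R. Soc. A} 465:59--69, 2009.

\bibitem{ZG08} S.~Zohren and R.~D.~Gill. Maximal violation of the Collins--Gisin--Linden--Massar--Popescu inequality for infinite dimensional states. \emph{Phys. Rev. Lett.} 100:120406, 2008.

\bibitem{ZRGW10} S.~Zohren, P.~Reska, R.~D.~Gill and W.~Westra. A tight Tsirelson inequality for infinitely many outcomes. arXiv:1003.0616, 2010.

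\end{thebibliography}

\end{document}
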